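# Universal inputs for identification and stabilization: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns inputs that yield informative noise-free input-state data for every controllable, or every stabilizable, discrete-time linear system with $n$ states and $m$ inputs, from every initial state. Shakouri, van Waarde and Camlibel state that these *universal inputs* are exactly the persistently exciting inputs of order $n+1$, both for identification of controllable systems and for stabilization. We give a short, self-contained proof of the identification statement. The stabilization statement is false as written: persistency of excitation is sufficient, but not necessary. We prove its valid implications and replace the invalid ones by an exact condition, namely that every nonzero polynomial of degree at most $n$ annihilating the input has degree $n$ and no zeros outside the open unit disc. The shortest universal inputs for stabilization therefore have length $n(m+1)$. All proofs rest on two elementary lemmas.

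**Keywords:** Universal inputs, persistency of excitation, data informativity, data-driven stabilization.

## 1. Introduction

A measured trajectory determines a model, or a stabilizing controller, only if the input has excited the system well enough. When the input is fixed before the experiment, it has to do so for every system and initial state that cannot be ruled out in advance. This leads to the question: Which inputs come with such a guarantee?

For identification of controllable systems with $n$ states, the fundamental lemma of Willems et al. (2005) shows that persistency of excitation of order $n+1$ suffices. Direct state-space proofs appear in (Coulson et al., 2022; Berberich et al., 2023). The converse is due to Shakouri et al. (2025b), who build on an idea of Camlibel and Rapisarda (2024) to turn a linear recurrence of the input into a controllable system with rank-deficient data. Modal constructions of this kind are used by López-Montero (2026) for infinite-dimensional systems, and by Peregudin and Dinh (2026) for experiments that start from the zero state.

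For stabilization, Gramlich and Ebenbauer (2023) showed that the same excitation suffices if the system is known to be stabilizable. Shakouri et al. (2025a) then stated, as their main result, that persistency of excitation of order $n+1$ *characterizes* the universal inputs both for identification (their Theorem 7) and for stabilization (their Theorem 14). Their argument combines the fundamental lemma, its converse, its extension to uncontrollable systems (Yu et al., 2021), and the informativity criteria of van Waarde et al. (2020) and Shakouri et al. (2025c).

In this work, we treat both theorems without invoking any of these results. The identification theorem is proved in full. The stabilization theorem cannot be proved as stated, because its necessity part is *false*: for $n=m=1$, a unit impulse is a counterexample. We prove its remaining assertions, namely that persistency of excitation is sufficient and that controllability and stabilizability give rise to the same universal inputs. We also obtain the correct necessary and sufficient condition for all $n$, $m$ and all experiment lengths. To our knowledge, the counterexample and the corrected condition are new.

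The main simplification is to feed the input into a shift register whose output vanishes throughout the experiment. Injecting this zero output back into the state changes the system but not the data. The resulting family of systems rules out identification immediately, and a single trace computation shows what is required to stabilize it.

## 2. Preliminaries

### 2.1 Notation and basic terminology

Throughout, $n$, $m$ and $T$ are positive integers, $[i,j]$ is an interval of integers, and $e_j$ is the $j$th unit vector of the appropriate size. A square matrix is *Schur* if its eigenvalues lie in the open unit disc. A *system* is a pair $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, with dynamics

$$x(t+1)=Ax(t)+Bu(t). \tag{1}$$

Its reachable subspace $\mathcal R(A,B):=\sum_{k\ge0}\operatorname{im}A^kB$ is $A$-invariant and contains $\operatorname{im}B$. We write $\Sigma_{\rm cont}$ for the controllable systems and $\Sigma_{\rm stab}$ for the stabilizable ones.

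A number $\lambda\in\mathbb C$ is an *uncontrollable eigenvalue* of $(A,B)$ if $wA=\lambda w$ and $wB=0$ for some nonzero complex row vector $w$. The only system-theoretic result we use is the Hautus test (see Trentelman et al., 2001): a system is controllable if and only if it has no uncontrollable eigenvalue, and stabilizable if and only if it has none with $|\lambda|\ge1$.

**Definition 1 (Annihilators).** An *annihilator* of the input $u_{[0,T-1]}=(u(0),\dots,u(T-1))$ is a polynomial $q(z)=q_0+q_1z+\dots+q_nz^n$, with $q_k\in\mathbb R^{1\times m}$, such that

$$\sum_{k=0}^n q_ku(t+k)=0\quad\text{for all }t\in[0,T-n-1].$$

A *zero* of $q$ is a $\lambda\in\mathbb C$ at which all $m$ entries of $q$ vanish.

The annihilators form a vector space, which is the left kernel of the input's Hankel matrix of depth $n+1$. Thus, the input is *persistently exciting of order $n+1$* precisely when its only annihilator is $q=0$. If $T\le n$, every such polynomial is an annihilator.

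### 2.2 Data informativity and universal inputs

For a dataset $\mathcal D=(u_{[0,T-1]},x_{[0,T]})$, let $\Sigma_{\mathcal D}$ be the set of systems that satisfy (1) for all $t\in[0,T-1]$. Prior knowledge is represented by a set of systems $\Sigma_{\rm pk}$. The next two notions are those of Shakouri et al. (2025a).

**Definition 2 (Data informativity).** The dataset $\mathcal D$ is $\Sigma_{\rm pk}$-*informative for identification* if $\Sigma_{\mathcal D}\cap\Sigma_{\rm pk}$ has exactly one element. It is $\Sigma_{\rm pk}$-*informative for stabilization* if a single $K\in\mathbb R^{m\times n}$ makes $A+BK$ Schur for all $(A,B)\in\Sigma_{\mathcal D}\cap\Sigma_{\rm pk}$.

**Definition 3 (Universal inputs).** An input is $\Sigma_{\rm pk}$-*universal* for one of these tasks if every dataset $\mathcal D$ with this input and with $\Sigma_{\mathcal D}\cap\Sigma_{\rm pk}\ne\varnothing$ is $\Sigma_{\rm pk}$-informative for that task.

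We call $(c,d)\in\mathbb R^{1\times n}\times\mathbb R^{1\times m}$ a *relation* of $\mathcal D$ if $cx(t)+du(t)=0$ for all $t\in[0,T-1]$. Given $(A,B)\in\Sigma_{\mathcal D}$, subtracting the state equations shows that

$$(A',B')\in\Sigma_{\mathcal D}\iff\text{every row of }\begin{bmatrix}A'-A&B'-B\end{bmatrix}\text{ is a relation.} \tag{2}$$

### 2.3 Problem statement

**Problem 1.** Describe, in terms of their annihilators, the inputs that are (i) $\Sigma_{\rm cont}$-universal for identification; (ii) $\Sigma_{\rm cont}$-universal or $\Sigma_{\rm stab}$-universal for stabilization.

## 3. Universal Experiment Design for Identification

This section solves Problem 1(i). We first show that every relation produces an annihilator. This is the classical elimination of the state (Kailath, 1980). In matrix form, the same identity underlies the sufficient condition in (Shakouri et al., 2026, Thm. 9).

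**Lemma 4.** *Let $(A,B)\in\Sigma_{\mathcal D}$ and let $(c,d)$ be a relation of $\mathcal D$. Then*

$$q(z):=\det(zI-A)\,d+c\operatorname{adj}(zI-A)B \tag{3}$$

*is an annihilator of the input, with $q_n=d$. If $q=0$, then $d=0$ and $c\,\mathcal R(A,B)=\{0\}$.*

**Proof.** Write $\det(zI-A)=\sum_{k=0}^np_kz^k$ and $\operatorname{adj}(zI-A)=\sum_{k=0}^{n-1}M_kz^k$. Since $p_n=1$, we have $q_n=d$. The identity $\det(zI-A)I=\operatorname{adj}(zI-A)(zI-A)$ gives, for $t\in[0,T-n-1]$,

$$\sum_{k=0}^np_kx(t+k)=\sum_{k=0}^{n-1}M_k\big(x(t+k+1)-Ax(t+k)\big)=\sum_{k=0}^{n-1}M_kBu(t+k).$$

Multiplying by $c$ and substituting $cx(t+k)=-du(t+k)$ on the left shows that $q$ is an annihilator. The last claim follows from the expansion $q(z)/\det(zI-A)=d+\sum_{k\ge0}cA^kBz^{-k-1}$, valid for large $|z|$. ∎

In the opposite direction, every nonzero annihilator $q$ produces a family of systems that one dataset cannot tell apart. Let $S\in\mathbb R^{n\times n}$ have ones just below the diagonal and zeros elsewhere, and let $Q\in\mathbb R^{n\times m}$ have rows $q_0,\dots,q_{n-1}$. For $v\in\mathbb R^n$, consider the system in observer canonical form

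$$A_v:=S+ve_n^\top,\qquad B_v:=Q+vq_n.$$

With $w_\lambda:=\begin{bmatrix}1&\lambda&\cdots&\lambda^{n-1}\end{bmatrix}$, we have $w_\lambda S=\lambda w_\lambda-\lambda^ne_n^\top$ and $w_\lambda Q=q(\lambda)-\lambda^nq_n$. Hence,

$$w_\lambda(A_v-\lambda I)=(w_\lambda v-\lambda^n)e_n^\top,\qquad w_\lambda B_v=q(\lambda)+(w_\lambda v-\lambda^n)q_n. \tag{4}$$

**Lemma 5.** *Let $q$ be a nonzero annihilator of $u_{[0,T-1]}$. Then:*

*(a) There is a dataset $\mathcal D$ with this input such that $(A_v,B_v)\in\Sigma_{\mathcal D}$ for all $v\in\mathbb R^n$.*

*(b) The system $(A_v,B_v)$ is controllable for a dense set of $v\in\mathbb R^n$.*

**Proof.** (a) Run the shift register $x(t+1)=Sx(t)+Qu(t)$ with output $y(t):=x_n(t)+q_nu(t)$. For $t\in[0,T-1]$,

$$y(t)=\begin{cases}x_{n-t}(0)+\sum_{k=0}^{t}q_{n-t+k}u(k),&t<n,\\[2pt]\sum_{k=0}^{n}q_ku(t-n+k),&t\ge n.\end{cases}$$

Choose $x(0)$ so that the first line vanishes. The second line vanishes because $q$ is an annihilator. Therefore, $A_vx(t)+B_vu(t)=x(t+1)+vy(t)=x(t+1)$ for every $v$.

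(b) The first $n-1$ columns of $A_v$ are those of $S$, so a left eigenvector of $A_v$ with eigenvalue $\lambda$ is a multiple of $w_\lambda$. By (4), an uncontrollable eigenvalue thus satisfies $w_\lambda v=\lambda^n$ and $q(\lambda)=0$. The polynomial $q$ has finitely many zeros. For each of them, the equation $w_\lambda v=\lambda^n$ confines $v$ to a proper affine subspace of $\mathbb R^n$. The complement of finitely many such subspaces is dense. ∎

The two lemmas give (Shakouri et al., 2025a, Thm. 7) at once.

**Theorem 6.** *For an input $u_{[0,T-1]}$, the following are equivalent:*

*(a) It is $\Sigma_{\rm cont}$-universal for identification.*

*(b) It is persistently exciting of order $n+1$.*

**Proof.** (b)⇒(a): Let $(A,B)\in\Sigma_{\mathcal D}$ be controllable, so that $\mathcal R(A,B)=\mathbb R^n$. By Lemma 4, the only relation is $(0,0)$. By (2), $\Sigma_{\mathcal D}=\{(A,B)\}$.

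(a)⇒(b): If there is a nonzero annihilator, Lemma 5 gives a dataset that is consistent with infinitely many controllable systems. ∎

## 4. Universal Experiment Design for Stabilization

This section solves Problem 1(ii). According to (Shakouri et al., 2025a, Thm. 14), three properties of an input are equivalent: $\Sigma_{\rm stab}$-universality for stabilization, $\Sigma_{\rm cont}$-universality for stabilization, and persistency of excitation of order $n+1$. We begin by showing that neither of the first two implies the third.

**Example 7.** Let $n=m=1$, $T\ge2$ and $u_{[0,T-1]}=(1,0,\dots,0)$. This input has the annihilator $q(z)=z$, so it is not persistently exciting of order $2$. Let $\mathcal D$ be generated by any stabilizable system from any initial state. Every $(A,B)\in\Sigma_{\mathcal D}$ satisfies $x(1)=Ax(0)+B$ and $x(2)=Ax(1)$.

- If $x(1)\ne0$, these equations determine $(A,B)$, and any stabilizing gain for this system will do.
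- If $x(1)=0$ and $x(0)\ne0$, then $K=1/x(0)$ gives $A+BK=0$ on all of $\Sigma_{\mathcal D}$.
- If $x(1)=x(0)=0$, then $B=0$. Stabilizability then means $|A|<1$, so $K=0$ works on $\Sigma_{\mathcal D}\cap\Sigma_{\rm stab}$.

The input is therefore $\Sigma_{\rm stab}$-universal, and hence $\Sigma_{\rm cont}$-universal, for stabilization.

The error originates in (Shakouri et al., 2025a, Lem. 6). That lemma asserts that, without persistency of excitation of order $n+1$, some controllable system produces states $x(0),\dots,x(T-1)$ that do not span $\mathbb R^n$. This fails in Example 7, where $x(0)=x(1)=0$ forces $B=0$. The result being quoted, (Shakouri et al., 2025b, Lem. 5), only gives a rank deficiency of the *stacked* input-state data. That prevents identification, but it need not prevent stabilization.

The correct characterization allows nonzero annihilators, provided that they have full degree and are stable.

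**Theorem 8.** *For an input $u_{[0,T-1]}$, the following are equivalent:*

*(a) It is $\Sigma_{\rm stab}$-universal for stabilization.*

*(b) It is $\Sigma_{\rm cont}$-universal for stabilization.*

*(c) Every nonzero annihilator $q$ satisfies $q_n\ne0$ and has all its zeros in the open unit disc.*

*In particular, every persistently exciting input of order $n+1$ satisfies (a) and (b).*

**Proof.** (a)⇒(b): This holds because $\Sigma_{\rm cont}\subseteq\Sigma_{\rm stab}$.

(b)⇒(c): Let $q$ be a nonzero annihilator. Applying (b) to the dataset of Lemma 5 gives a $K$ such that $A_v+B_vK$ is Schur for a dense set of $v$. On this set, the affine function

$$v\mapsto\operatorname{tr}(A_v+B_vK)=\operatorname{tr}(S+QK)+(e_n^\top+q_nK)v$$

is bounded by $n$ in absolute value. Hence $e_n^\top+q_nK=0$, and in particular $q_n\ne0$. Now (4) gives $w_\lambda(A_v+B_vK-\lambda I)=q(\lambda)K$. Every zero of $q$ is therefore an eigenvalue of $A_v+B_vK$ for all $v$, and so lies in the open unit disc.

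(c)⇒(a): Let $\mathcal D$ be a dataset with the given input, and let $(A,B)\in\Sigma_{\mathcal D}\cap\Sigma_{\rm stab}$.

*Case 1: every relation $(c,d)$ has $d=0$.* By Lemma 4, this is the only case that occurs for a persistently exciting input. Take any $K$ such that $A+BK$ is Schur. We show that $K$ stabilizes every $(A',B')\in\Sigma_{\mathcal D}\cap\Sigma_{\rm stab}$.

For each relation, the annihilator (3) has $q_n=0$, so it is zero by (c). Lemma 4 and (2) then show that $B'=B$ and that $A'$ agrees with $A$ on $\mathcal R:=\mathcal R(A,B)$. Suppose that $w(A'+BK)=\lambda w$ with $|\lambda|\ge1$. The subspace $\mathcal R$ is invariant under $A+BK$, so for every $r\in\mathcal R$,

$$\lambda^kwr=w(A'+BK)^kr=w(A+BK)^kr\to0\quad\text{as }k\to\infty.$$

Thus $w$ vanishes on $\mathcal R$. It follows that $wB=0$ and $wA'=\lambda w$. Since $(A',B)$ is stabilizable, $w=0$. Hence, $A'+BK$ is Schur.

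*Case 2: some relation $(c,d)$ has $d\ne0$.* Fix $g\in\mathbb R^m$ with $dg=1$. By (c), two annihilators with the same coefficient of $z^n$ are equal. For this relation, the nonzero annihilator (3),

$$q(z)=dz^n+\big(cB-(\operatorname{tr}A)d\big)z^{n-1}+\cdots,$$

is therefore the same for all systems in $\Sigma_{\mathcal D}$.

We first show that every relation $(c',d')$ is a multiple of $(c,d)$. For all $v\in\mathbb R^n$ we have $(A+vc',B+vd')\in\Sigma_{\mathcal D}$, and comparing the coefficients of $z^{n-1}$ gives $(cv)d'=(c'v)d$. Multiplying by $g$ yields $c'=\alpha c$, where $\alpha:=d'g$. Then $(0,d'-\alpha d)$ is a relation, so the constant polynomial $d'-\alpha d$ is an annihilator. By (c), $d'=\alpha d$.

Now put $\hat A:=A-Bgc$ and $\hat B:=B-Bgd$. Then $\hat Bg=0$ and, by (2),

$$\Sigma_{\mathcal D}=\{(\hat A+vc,\ \hat B+vd)\mid v\in\mathbb R^n\}.$$

By (3) and the Schur complement formula, the entries of $q$ are

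$$q(z)e_j=\det\begin{bmatrix}zI-\hat A&-\hat Be_j\\c&de_j\end{bmatrix},\qquad j\in[1,m].$$

At an uncontrollable eigenvalue $\lambda$ of $(\hat A,\hat B)$, the first $n$ rows of each of these matrices are linearly dependent. Hence $q(\lambda)=0$, and $|\lambda|<1$ by (c). So there is an $F$ for which $\hat A+\hat BF$ is Schur. The gain $K:=F-g(c+dF)$ satisfies $c+dK=0$ and $\hat BK=\hat BF$. Consequently, every system in $\Sigma_{\mathcal D}$ has the Schur closed-loop matrix

$$\hat A+vc+(\hat B+vd)K=\hat A+\hat BF.\qquad∎$$

Persistency of excitation of order $n+1$ requires $T\ge n(m+1)+m$. The next corollary shows that stabilization needs exactly $m$ fewer samples than this bound, and it extends Example 7 to all dimensions.

**Corollary 9.** *Let $\Sigma_{\rm pk}$ be $\Sigma_{\rm cont}$ or $\Sigma_{\rm stab}$. A $\Sigma_{\rm pk}$-universal input for stabilization of length $T$ exists if and only if $T\ge n(m+1)$. For every such $T$, there is one that is not persistently exciting of order $n+1$.*

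**Proof.** The annihilators with $q_n=0$ are the solutions of $\max\{T-n,0\}$ homogeneous linear equations in $mn$ unknowns. Theorem 8(c) therefore requires $T-n\ge mn$.

Conversely, let $T\ge n(m+1)$. Set $u(jn-1)=e_j$ for $j\in[1,m]$, and $u(t)=0$ otherwise. Let $J\in\mathbb R^{m\times m}$ be given by $Je_j=e_{j+1}$ for $j<m$ and $Je_m=0$. For $j\in[1,m]$, the equation in Definition 1 at $t=jn-1-k$ reads

$$q_ke_j=0\ \text{ if }k\in[1,n-1],\qquad q_0e_j+q_nJe_j=0\ \text{ if }k=0.$$

For $t\ge mn$ it is trivial. The annihilators are thus exactly the polynomials $q(z)=q_n(z^nI-J)$ with $q_n\in\mathbb R^{1\times m}$ arbitrary, so the input is not persistently exciting of order $n+1$. Since $J$ is nilpotent, $q_n\neq0$ implies $q(\lambda)\ne0$ for all $\lambda\ne0$. Hence, Theorem 8(c) holds. ∎

This input is the pulse sequence of Peregudin and Dinh (2026), delayed by $n-1$ steps. For controllable systems with exactly measured states and a *zero* initial state, they obtain the minimum length $mn+1$ under a robust stabilization criterion. Corollary 9 concerns noise-free data and arbitrary initial states.

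## 5. Conclusions and Discussion

In Sections 3 and 4, universality for noise-free input-state data has been read off from the annihilators of the input. Identification of all controllable systems requires that there be no nonzero annihilator. Stabilization of all controllable, or all stabilizable, systems requires only that the nonzero annihilators have degree $n$ and be stable. Thus, Theorem 7 of Shakouri et al. (2025a) holds, while their Theorem 14 must be replaced by Theorem 8 above. Their results on online experiment design, which are not treated here, do not rely on the misquoted lemma.

Lemma 4 is classical, and the simplification lies in three other places.

- Lemma 5 replaces the construction in (Shakouri et al., 2025b, Lem. 5), which involves a matrix recursion, a case distinction on $T$, and two trajectory formulas proved by induction. Since Lemma 5 exhibits the indistinguishable controllable systems explicitly, no rank criterion for identifiability is needed.
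- Sufficiency of persistent excitation for stabilization, first observed by Gramlich and Ebenbauer (2023), uses only Lemma 4 and Case 1. It needs neither the exact image of the data matrix nor a case distinction on the rank of the state data.
- The principle that a common stabilizing gain must cancel unbounded directions of uncertainty comes from (van Waarde et al., 2020, Lem. 15), and Shakouri et al. (2025c, Lem. 9) work with traces of all matrix powers. Here the uncertainty has rank one, so a single trace is enough.

Case 2 serves only for the universal inputs that are not persistently exciting. A natural next question is which of these inputs remain useful when the data are noisy.
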